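# A Short Proof of Consistency in Information Divergence for the Modified Histogram

Claude

*Autonomous unpublished manuscript*

Abstract—**Barron, Györfi, and van der Meulen proved that a histogram mixed with a known reference measure is consistent in information divergence, almost surely and in expectation, for every distribution at finite divergence from the reference. A short, self-contained proof of this theorem is given under its original hypotheses. Both conclusions follow from one third-moment bound, which depends on neither the distribution nor the partition and is derived from the multinomial theorem by convexity. No Poissonization, truncation, grouping of cells by size, or concentration inequality is used. The method also covers the Krichevsky–Trofimov weights, which the original hypotheses exclude.**

Index Terms—**Distribution estimation, information divergence, modified histogram, almost sure consistency, inverse factorial moments.**

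## I. Introduction

Let $X_1,X_2,\ldots$ be independent observations with a common unknown law $\mu$ on a measurable space $(\mathcal X,\mathcal B)$. An estimator $\mu_n^*$ formed from the first $n$ observations is judged here by the information divergence $I(\mu,\mu_n^*)$. For probability measures $\mu\ll\nu$, the divergence is the nonnegative quantity

$$I(\mu,\nu)=\int\log\frac{d\mu}{d\nu}\,d\mu, \tag{1.1}$$

and it is infinite when $\mu\not\ll\nu$. Logarithms are natural, and $x^+=\max\{x,0\}$.

For the ordinary histogram, one empty cell of positive probability makes the divergence infinite. The remedy is to mix the histogram with a small multiple of a known probability measure $\nu$. Barron, Györfi, and van der Meulen [3, Theorem 2] showed that the divergence of the mixture tends to zero, in expectation and almost surely (a.s.), for every $\mu$ with $I(\mu,\nu)<\infty$. This central theorem of [3] is our subject. The results of [3] on total variation and on the reversed divergence are not treated.

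In Section II, we state the theorem and prove it. If the cells have probabilities $p_i$ and counts $N_i$, the random part of the error is bounded by $L_n=\sum_i p_i\log\bigl(np_i/(N_i+1)\bigr)$. We show that

$$E\bigl[(L_n^+)^3\bigr]\le 48\,n^{-3/2} \tag{1.2}$$

for every distribution and every finite partition. The right side is summable, so both kinds of consistency follow together. The two elementary lemmas that we need are proved in the appendices.

Consistency in expectation goes back to Barron [2]. The almost sure statement is the harder one, and it has a separate proof in [3], where the cells are divided into three classes by probability. Small cells contribute a nonpositive amount, and large cells are handled by a binomial tail bound. Intermediate cells require Poissonization, truncation, Hoeffding's inequality, and a second expectation calculation in the Poisson model.

The almost sure statement can also be deduced from later finite-sample bounds for the add-one estimator, due to Han, Jana, and Wu [7, Lemma 17], Canonne, Sun, and Suresh [4], and Mourtada [9, Theorem 1]. These give finer rates than (1.2), but the difficulty then lies in their proofs. The argument of [4] uses Poissonization, a binomial–Poisson coupling, a Poisson tail bound, truncation, and McDiarmid's inequality. That of [9] combines a bound in Hellinger distance with moment estimates for the underestimated cells. None of these results is used below.

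Several of our ingredients are known. The decomposition of the divergence and the comparison with $N_i+1$ come from [3]. Lemma 1 is one half of a theorem of Csiszár [6], and the $L_1$ approximation in its proof is found in Abou-Jaoude [1]. Lemma 2 is the multinomial form of a classical inverse moment calculation; for binomial cases see [5], [3, Appendix B], and [4]. Deriving an exponential moment bound from bounds on products over all subsets is familiar from Panconesi and Srinivasan [10], and extra smoothing is used in [9] to construct estimators with lighter tails. The step that appears to be new is to replace $N_i+1$, within the proof only, by $N_i+\lceil\sqrt n\,p_i\rceil$. Lemma 2 then controls both the altered sum and the cost of altering it, in all cells at once.

In Section III, which is not needed for the main theorem, we weaken the condition on the mixing weight.

## II. Consistency in Information Divergence

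Let $\nu$ be a known probability measure on $\mathcal X$, with atoms allowed. For each $n$, let $\mathcal P_n=\{A_{n,1},\ldots,A_{n,m_n}\}$ be a measurable partition of $\mathcal X$ with $\nu(A_{n,i})\ge h_n>0$ for all $i$, and let $0<a_n<1$. Writing $\mu_n$ for the empirical measure of $X_1,\ldots,X_n$, define

$$\mu_n^*(A)=(1-a_n)\sum_{i=1}^{m_n}\mu_n(A_{n,i})\frac{\nu(A\cap A_{n,i})}{\nu(A_{n,i})}+a_n\nu(A). \tag{2.1}$$

*Definition 1 (Csiszár [6]):* The sequence $\mathcal P_n$ is *$\nu$-approximating* if each $A\in\mathcal B$ admits sets $B_n$, with $B_n$ a union of cells of $\mathcal P_n$, such that $\nu(A\triangle B_n)\to0$.

*Theorem 1 (Barron, Györfi, and van der Meulen [3, Theorem 2]):* Suppose that $I(\mu,\nu)<\infty$, that $\mathcal P_n$ is $\nu$-approximating, that $a_n\to0$ and $m_n/n\to0$, and that

$$\limsup_{n\to\infty}\frac1{na_nh_n}\le1. \tag{2.2}$$

Then

a) $\displaystyle\lim_{n\to\infty}E\,I(\mu,\mu_n^*)=0$, and

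b) $\displaystyle\lim_{n\to\infty}I(\mu,\mu_n^*)=0$ a.s.

*Remark 1:* The condition $m_n/n\to0$ will not be invoked. It follows from the other hypotheses, since $m_n/n\le1/(nh_n)=a_n/(na_nh_n)$.

*Proof of Theorem 1:* Fix $n$, and write $p_i=\mu(A_{n,i})$ and $N_i=n\mu_n(A_{n,i})$. Cells with $p_i=0$ are a.s. empty and contribute nothing to (1.1), so from now on $i$ runs over the cells with $p_i>0$. Put

$$Z_i=\frac{np_i}{N_i+1},\qquad L_n=\sum_ip_i\log Z_i .$$

We first reduce the theorem to (1.2). On $A_{n,i}$, the density of $\mu_n^*$ with respect to $\nu$ is the positive constant $\mu_n^*(A_{n,i})/\nu(A_{n,i})$. Hence

$$I(\mu,\mu_n^*)=U_n+\sum_ip_i\log\frac{p_i}{\mu_n^*(A_{n,i})},\qquad U_n=I(\mu,\nu)-\sum_ip_i\log\frac{p_i}{\nu(A_{n,i})}. \tag{2.3}$$

The term $U_n$ is nonrandom, and $U_n^+\to0$ by Lemma 1 of Appendix A. By (2.1),

$$n\mu_n^*(A_{n,i})\ge(1-a_n)N_i+na_nh_n\ge c_n(N_i+1),$$

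where $c_n=\min\{1-a_n,\,na_nh_n\}$. Since $a_n\to0$ and (2.2) holds, $c_n\to1$. Therefore

$$0\le I(\mu,\mu_n^*)\le\delta_n+L_n^+, \tag{2.4}$$

where $\delta_n=U_n^+-\log c_n$ is nonrandom and tends to zero.

We next prove (1.2). The only property of the counts that we use is Lemma 2 of Appendix B, which says that for all nonnegative integers $u_i$,

$$E\prod_i\frac{(np_i)^{u_i}}{(N_i+1)(N_i+2)\cdots(N_i+u_i)}\le1. \tag{2.5}$$

(A factor with $u_i=0$ equals one.) Set

$$s_i=\sqrt n\,p_i,\qquad k_i=\lceil s_i\rceil,\qquad Y_i=\frac{np_i}{N_i+k_i}.$$

Then

$$\log\frac{Z_i}{Y_i}=\log\Bigl(1+\frac{k_i-1}{N_i+1}\Bigr)\le\frac{s_i}{N_i+1}=\frac{Z_i}{\sqrt n}.$$

Multiplying by $s_i$ and summing gives

$$\sqrt n\,L_n\le G+S,\qquad\text{where}\quad G=\sum_is_i\log Y_i,\quad S=\sum_ip_iZ_i . \tag{2.6}$$

To bound $G$, consider the convex function $\varphi(u)=E\exp\bigl(\sum_iu_i\log Y_i\bigr)$ on the box $\prod_i[0,k_i]$. At a vertex, each $u_i$ is $0$ or $k_i$, so $Y_i^{u_i}$ is at most the $i$th factor in (2.5). Thus $\varphi\le1$ at every vertex, and by convexity on the whole box. In particular, $Ee^G=\varphi(s)\le1$. Since $(x^+)^3\le6e^x$,

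$$E\bigl[(G^+)^3\bigr]\le6. \tag{2.7}$$

To bound $S$, apply (2.5) with one exponent equal to $3$ and the others zero. As $(N_i+1)(N_i+2)(N_i+3)\le6(N_i+1)^3$, this gives $E[Z_i^3]\le6$. By Jensen's inequality,

$$E[S^3]\le\sum_ip_iE[Z_i^3]\le6. \tag{2.8}$$

Now (2.6)–(2.8), with $(x+y)^3\le4(x^3+y^3)$ for $x,y\ge0$, yield $n^{3/2}E[(L_n^+)^3]\le48$. This is (1.2).

a) By (1.2), $EL_n^+\le48^{1/3}n^{-1/2}\to0$. Take expectations in (2.4).

b) By (1.2), $\sum_n(L_n^+)^3$ has finite expectation and is therefore a.s. finite. Hence $L_n^+\to0$ a.s., and (2.4) completes the proof. □

*Remark 2:* With $s_i=tp_i$ for a general $t>0$, the calculation leading to (2.6) gives $L_n\le G/t+tS/n$, and (2.7) and (2.8) still hold. The choice $t=\sqrt n$ balances the two terms. The added count $k_i-1$ is zero in light cells and grows with $p_i$ in heavy cells, which is why the two need no separate treatment.

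## III. Consistency Under Weaker Smoothing

Suppose that $\nu(A_{n,i})=h_n=1/m_n$, that $m_n/n\to0$, and that $a_n=\lambda m_n/(n+\lambda m_n)$ for a fixed $\lambda>0$. The estimator (2.1) then adds $\lambda$ to each count, and $na_nh_n\to\lambda$. Condition (2.2) thus requires $\lambda\ge1$. As noted in [3, Remark 5], this excludes the choice $\lambda=1/2$ of Krichevsky and Trofimov [8]. The following extension covers every $\lambda>0$. (For the expected divergence on a finite alphabet, Shang [11] gives bounds that are sharp up to constants for all $\lambda>0$.)

*Theorem 2:* Both conclusions of Theorem 1 remain true if (2.2) is replaced by

$$\lim_{n\to\infty}\frac{m_n+\log n}{n}\Bigl(\log\frac1{na_nh_n}\Bigr)^+=0. \tag{3.1}$$

In particular, (2.2) may be replaced by $\liminf_n na_nh_n>0$.

*Proof of Theorem 2:* Keep the notation of Section II, and put $\beta_n=\min\{1,na_nh_n\}$ and $W_n=\sum_iZ_i$. The arithmetic–geometric mean inequality, applied to $\beta_n$ and $N_i$ ones, gives

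$$n\mu_n^*(A_{n,i})\ge(1-a_n)(N_i+\beta_n)\ge(1-a_n)(N_i+1)\,\beta_n^{1/(N_i+1)}.$$

Substituting in (2.3), we obtain

$$0\le I(\mu,\mu_n^*)\le U_n^+-\log(1-a_n)+L_n^++\frac{W_n}{n}\log\frac1{\beta_n}. \tag{3.2}$$

As before, the first three terms tend to zero in expectation and a.s.

Since $(N_i+1)\cdots(N_i+u_i)\le u_i!\,(N_i+1)^{u_i}$, inequality (2.5) implies $E\prod_i(Z_i^{u_i}/u_i!)\le1$. Multiplying by $\prod_i2^{-u_i}$ and summing over all nonnegative integers $u_i$ gives

$$Ee^{W_n/2}\le2^{m_n}. \tag{3.3}$$

Hence $EW_n\le2m_n$ by Jensen's inequality, and $P(W_n>2m_n+4\log n)\le n^{-2}$ by Markov's inequality. By (3.1) and the Borel–Cantelli lemma, the last term of (3.2) also tends to zero in expectation and a.s. □

## Appendix A

This appendix treats the nonrandom term $U_n$ of (2.3).

*Lemma 1:* If $\mu\ll\nu$ and $\mathcal P_n$ is $\nu$-approximating, then

$$\liminf_{n\to\infty}\sum_i\mu(A_{n,i})\log\frac{\mu(A_{n,i})}{\nu(A_{n,i})}\ge I(\mu,\nu). \tag{A.1}$$

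*Proof:* For $g\in L_1(\nu)$, let $\Pi_ng$ equal, on each cell of $\mathcal P_n$, the $\nu$-average of $g$ over that cell. The map $\Pi_n$ is a linear contraction of $L_1(\nu)$ that fixes indicators of unions of cells. With $A$ and $B_n$ as in Definition 1, it follows that

$$\|\Pi_n1_A-1_A\|_1\le2\nu(A\triangle B_n)\to0.$$

Simple functions are dense, so $\Pi_ng\to g$ in $L_1(\nu)$ for every $g$.

Let $f=d\mu/d\nu$ and $f_n=\Pi_nf$. The sum in (A.1) is $\int f_n\log f_n\,d\nu$, and $I(\mu,\nu)=\int f\log f\,d\nu$. Choose a subsequence along which the lower limit is attained and $f_n\to f$ $\nu$-almost everywhere. Since $x\log x$ is continuous and bounded below on $[0,\infty)$, and $\nu$ is finite, Fatou's lemma gives (A.1). □

## Appendix B

This appendix proves (2.5).

*Lemma 2:* If $(N_1,\ldots,N_m)$ is multinomial with parameters $n\ge1$ and $p_1,\ldots,p_m>0$, then for all nonnegative integers $u_1,\ldots,u_m$,

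$$E\prod_{i=1}^m\frac{(np_i)^{u_i}\,N_i!}{(N_i+u_i)!}\le1. \tag{B.1}$$

*Proof:* Let $K=\sum_iu_i$. Let $x$ and $y$ range over vectors of $m$ nonnegative integers, with $|x|=\sum_ix_i$. The expectation in (B.1) is

$$n^Kn!\sum_{|x|=n}\prod_i\frac{p_i^{x_i+u_i}}{(x_i+u_i)!}\;\le\;n^Kn!\sum_{|y|=n+K}\prod_i\frac{p_i^{y_i}}{y_i!}\;=\;\frac{n^Kn!}{(n+K)!}\;\le\;1.$$

The first inequality holds because $x\mapsto x+u$ is injective, and the equality is the multinomial theorem. □
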